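Claude

*Autonomous unpublished manuscript*

BLACKWELL OPTIMALITY UP TO AN EXPONENTIALLY SMALL LOSS
IN CONSTRAINED MARKOV DECISION PROCESSES

ABSTRACT

In a finite Markov Decision Process without constraints, one policy is optimal for all discount factors $\beta$ close to one. Under constraints this is false, and a policy which is optimal for one discount factor need not be feasible for the others. We determine how well a single policy can do.

For every unichain model, and all feasible constraint bounds outside finitely many hyperplanes, we construct a deterministic Markov policy which is feasible for all $\beta$ close to one and whose cost is within $e^{-\kappa/(1-\beta)}$ of the optimal value. The rate cannot be improved by randomization or memory, except when an exactly optimal policy exists.

We then show that the same rate is attained by a policy which knows neither the discount factor nor the transition probabilities. These may range over any compact set on which the average-cost Linear Program has a unique solution with a fixed non-degenerate basis.

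Finally, we require the constraints to hold on almost every sample path. The binding constraints can then be met to within $\exp\{-\kappa/[(1-\beta)\log\frac1{1-\beta}]\}$, and we prove that the logarithm cannot in general be removed.

INTRODUCTION

Consider a Markov Decision Process (MDP) with finitely many states and actions, in which one discounted cost is minimized while several others must stay below given bounds. A typical example is the control of a communication link at least cost, subject to a bound on congestion. The discount factor represents the time scale of interest. It is seldom known, and different users of the same system may have different time scales. One would therefore like to use one policy for all of them.

Without constraints this is possible. Blackwell [9] proved that some stationary deterministic policy is optimal for all $\beta$ close to one, and the theory of sensitive optimality grew from this result [21]. An extension to robust MDPs is studied in [11]. Altman and Shwartz [4] investigated the sensitivity of constrained MDPs. They proved that the optimal value is continuous in the discount factor and in the transition probabilities. They also showed that the cost of a certain adaptive policy approaches the optimal value as $\beta\to1$. Singular perturbations were treated in [2], and Altman, Hordijk and Kallenberg [3] proved that the value is piecewise rational in $\beta$. The general theory is presented in [1].

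The main obstacle is pointed out in the remark following [4, Theorem 4.1]: the optimal policy of one problem may violate the constraints of a neighbouring problem. The remedy proposed there is to modify the policy for each $\beta$. Alternatively one may tighten the bounds, at the price of a loss which does not vanish as $\beta\to1$. Time sharing [5, 19] and virtual queues [18] meet average constraints without randomization, and sample path constraints of the average type are studied in [20]. For unknown transition probabilities, Jiang and Ye [15] obtain logarithmic regret for a given discount factor, by identifying an optimal basis and then correcting the use of resources within it. We know of no earlier construction, for general constrained MDPs, of a single feasible policy whose loss vanishes faster than every power of $1-\beta$.

The purpose of this paper is to find what replaces Blackwell's theorem under constraints. Exact optimality for all large $\beta$ is impossible in common situations, for instance when a binding constraint concerns a holding cost which does not start at its bound. Nevertheless, the unavoidable loss is only exponentially small in the effective horizon $1/(1-\beta)$. This remains true when the transition probabilities are uncertain as well.

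The closest earlier work comes from approximation theory. Motivated by Konyagin's "fair duel" problem, Güntürk [13] used the exponentially accurate sigma-delta quantizers of [12] to approximate power series near $1$ by series with coefficients $\pm1$. The matching lower bound is due to Borwein, Erdélyi and Kós [10]. In our terms these results concern a process with one state and two actions. The idea of feeding past errors back through a filter which is exponentially flat at $1$ is taken from [12, 13]. We combine it with the steering rule of approachability theory [8]. Our adaptive policy uses exactly unbiased estimation, in the spirit of Bernoulli factories [16, 17]. There the new difficulty is that the time spent on estimation is discounted at an unknown rate.

The model and the questions are stated in Section 1. In Section 2 we reduce the problem to the regulation of the binding constraints, and Section 3 contains the required facts on power series. In Section 4 we construct the deterministic Markov policy (Theorem 4.1) and show that its rate is optimal (Theorem 4.2). Section 5 treats the adaptive problem (Theorem 5.4). We assume there that the optimal basis is known, so that the cost of identifying it, which is included in [15], does not arise. In Section 6 we obtain the optimal rate under sample path constraints (Theorems 6.1 and 6.2). We do not determine the best values of the constants $\kappa$.

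1. THE CONSTRAINED PROBLEM

1.1 The model.

The state space $\mathbf X$ has $N$ elements, the action space $\mathbf A$ is finite, and $P=\{P_{yay'}\}$ is the transition law. The state and action at time $t$ are $X_t$ and $A_t$. A policy $u$ chooses $A_t$, possibly at random, on the basis of the history $H_t=(X_0,A_0,\ldots,A_{t-1},X_t)$. It is *deterministic Markov* if $A_t$ is a function of $t$ and $X_t$. Given $B\subset\mathbf X\times\mathbf A$, a *$B$-policy* is one which uses only state-action pairs in $B$. The initial state $x$ is fixed.

We use the following assumption, which allows transient states and periodicity.

**A1:** Each stationary deterministic policy induces a Markov chain with exactly one recurrent class.

Throughout, $\epsilon:=1-\beta$. The letter $M$ denotes a positive constant which does not depend on $\beta$ and may change from line to line. The vector of ones is $\mathbf 1$. For a power series $f$, $\|f\|_1$ is the sum of the absolute values of its coefficients.

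1.2 One policy for many problems.

Given instantaneous costs $c,d^1,\ldots,d^K$ and $0<\beta<1$, let

$$C_\beta(x,u)=\epsilon E^u_x\sum_{t\ge0}\beta^tc(X_t,A_t),\qquad D^k_\beta(x,u)=\epsilon E^u_x\sum_{t\ge0}\beta^td^k(X_t,A_t).$$

For $\beta=1$ these symbols denote the upper limits of the expected time averages. The problem $COP_\beta$ is to minimize $C_\beta(x,u)$ over the *feasible* policies, namely those satisfying

$$D^k_\beta(x,u)\le V_k,\qquad 1\le k\le K .$$

Its value is $C_\beta(x)$, and the *loss* of $u$ is $\ell_\beta(u):=C_\beta(x,u)-C_\beta(x)$. For $I\subset\{1,\ldots,K\}$ we write $d^I$, $D^I_\beta$ and $V_I$ for the corresponding subvectors. Under A1 the average costs of a stationary policy $g$ do not depend on the initial state, and we write $D_1(g)$.

Let $u$ be feasible for all $\beta$ in some interval $(\beta_0,1)$. Call $u$ *Blackwell optimal* if $\ell_\beta(u)=0$ for all $\beta<1$ close to one. Call it *exponentially optimal*, with exponent $\kappa>0$, if

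$$\ell_\beta(u)=O(e^{-\kappa/\epsilon})\qquad\text{as }\beta\uparrow1 .$$

Note that the constraints must hold exactly, and that $u$ is compared with policies designed separately for each $\beta$. We study three questions.

(i) Do exponentially optimal policies exist, and can any policy do better?

(ii) Can one policy be exponentially optimal for a whole set of transition laws?

(iii) How accurately can the constraints be met on individual sample paths?

Call $V$ *exceptional* if, for some non-empty $I$, the vector $V_I$ lies in the affine hull of at most $|I|$ of the points $D^I_1(g)$, with $g$ stationary deterministic. The exceptional vectors lie in finitely many hyperplanes. For question (i) we assume

**A2:** $COP_1$ is feasible and $V$ is not exceptional.

2. LINEAR PROGRAMS AND THE BINDING CONSTRAINTS

2.1 A given transition law.

We recall some standard facts [1]. For $\beta<1$, the frequencies $\zeta^u(y,a):=\epsilon\sum_t\beta^tP^u_x(X_t=y,A_t=a)$ range, as $u$ varies, over the polytope

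$$\zeta\ge0,\qquad\sum_{y,a}\zeta(y,a)=1,\qquad \sum_a\zeta(y',a)=\beta\sum_{y,a}\zeta(y,a)P_{yay'}\quad(y'\ne x).\tag{2.1}$$

Its vertices are frequencies of stationary deterministic policies. Under A1 the latter statement also holds for $\beta=1$. The program $LP(\beta)$ minimizes $c\cdot\zeta$ subject to (2.1) and $d^k\cdot\zeta\le V_k$ for all $k$. For $\beta<1$ its value is $C_\beta(x)$.

**Lemma 2.1:** *Assume A1 and A2. There are $\beta_0<1$, sets $I$ and $B$, a set $\mathcal G$ of $|I|+1$ stationary deterministic $B$-policies, and rational functions $\lambda_k(\beta)$ with the following properties.*

*(i) The points $D_1^I(g)$, $g\in\mathcal G$, are affinely independent. For some strictly positive probability vector $p$, the sum $\sum_{g\in\mathcal G}p_gD^k_1(g)$ equals $V_k$ for $k\in I$ and is smaller than $V_k$ for $k\notin I$.*

*(ii) For $\beta_0<\beta<1$ the problem $COP_\beta$ is feasible, and every $B$-policy $u$ satisfies*

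$$\ell_\beta(u)=\sum_{k\in I}\lambda_k(\beta)\,[V_k-D^k_\beta(x,u)].\tag{2.2}$$

**Proof:** Write $LP(\beta)$ in terms of a probability vector $p$ on the stationary deterministic policies: minimize $\sum p_gC_\beta(x,g)$ subject to $\sum p_gD_\beta(x,g)\le V$. With slack variables this program has $K+1$ independent equations. Its coefficients are rational in $\beta$ and continuous at $1$. It is feasible at $\beta=1$ by A2, since upper Abel limits do not exceed upper Cesàro limits.

As $V$ is not exceptional, a feasible $p$ at $\beta=1$ with $j$ tight constraints has at least $j+1$ positive entries. Every basic feasible solution at $\beta=1$ is therefore non-degenerate, and so the program remains feasible for $\beta$ near one.

Primal and dual feasibility of a basis are sign conditions on finitely many rational functions. Hence one basis is optimal throughout an interval $(\beta_0,1)$. Let $\mathcal G$ be the set of its policies and $I$ the set of indices of its non-basic slacks, so that $|\mathcal G|=|I|+1$. The basic solution is bounded and rational, so it has a limit $p$ as $\beta\uparrow1$. This limit is feasible at $\beta=1$ and is tight on $I$. A zero entry of $p$ on $\mathcal G$, an affine dependence among the $D_1^I(g)$, or a further tight constraint would each make $V$ exceptional. This proves (i).

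Let $\lambda_k(\beta)$, $k\in I$, be the multipliers of the basis. By duality, the unconstrained MDP with cost $c+\sum_{k\in I}\lambda_k(\beta)(d^k-V_k)$ has value $C_\beta(x)$ at $x$, and each $g\in\mathcal G$ attains this value. Let $B$ be the set of pairs attaining the minimum in its Dynamic Programming Equation. By rationality, $B$ does not depend on $\beta$ once $\beta_0$ is large enough. Every $B$-policy is optimal for this MDP, which is (2.2).

Each $g\in\mathcal G$ uses pairs in $B$ at all states which it can reach from $x$. Redefine it at the other states so that it becomes a $B$-policy. This does not change its costs from $x$. ∎

2.2 A set of transition laws.

For questions (ii) and (iii) the law $P$ is known only to lie in a compact set $\Theta$. We assume

**A3:** Every $P\in\Theta$ satisfies A1. There are sets $B$ and $I$, with $|B|=N+|I|$, such that for each $P\in\Theta$ the program $LP(1)$ has a unique solution, whose support is $B$ and whose set of tight constraints is $I$.

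The equality $|B|=N+|I|$ says that the solution is non-degenerate. Suppose that all stationary policies are irreducible under a nominal law, as in [4]. Then uniqueness and non-degeneracy hold for almost all $c$ and almost all feasible $V$, and they persist under perturbation of the law. In that case A3 holds for a full neighbourhood of the nominal law. However, $\Theta$ is not required to be small.

Under A3 we let $\mathcal G$ be the set of all stationary deterministic $B$-policies. We let $g_0$ be the stationary policy which chooses uniformly among the actions allowed by $B$.

**Lemma 2.2:** *Assume A3. Then $g_0$ is well defined and irreducible for each $P\in\Theta$. Both $V_I$ and $D^I_1(g_0)$ are interior to the convex hull of $\{D^I_1(g):g\in\mathcal G\}$. Moreover, the following hold uniformly in $P\in\Theta$ and $\beta<1$ close to one.*

*(i) There are coefficients $r(y,a)$ and $\lambda_k$ in $[1/M,M]$ such that, for every policy $u$,*

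$$\ell_\beta(u)=\sum_{(y,a)\notin B}r(y,a)\zeta^u(y,a)+\sum_{k\in I}\lambda_k[V_k-D^k_\beta(x,u)].\tag{2.3}$$

*(ii) A $B$-policy with $0\le V_k-D^k_\beta(x,u)\le1/M$ for all $k\in I$ is feasible.*

**Proof:** With slack variables, $LP(1)$ has $N+K$ equations. Its solution is a vertex with $N+K$ positive variables, whose columns therefore form an invertible matrix. The states occurring in $B$ form a set which is closed under the actions in $B$. On the columns in $B$, the equations (2.1) have rank at most the size of this set. Hence every state occurs in $B$.

The optimal stationary policy thus has a strictly positive invariant distribution. By A1 it is irreducible, and so is $g_0$. The map $\zeta\mapsto d^I\cdot\zeta$ is an affine bijection onto $\mathbb R^I$ from the solutions, supported in $B$, of the equations in (2.1). Both $V_I$ and $D^I_1(g_0)$ are images of solutions which are strictly positive on $B$, so both are interior points.

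At a unique non-degenerate optimum all reduced costs of non-basic variables are strictly positive. By compactness, the same basis is optimal for all $P\in\Theta$ and $\beta$ near one. Its inverse is bounded, and its basic variables and reduced costs are bounded away from zero. Now (2.3) expresses the objective in terms of the non-basic variables. Claim (ii) holds because the basic slacks stay positive when the non-basic variables are small. ∎

If $I$ is empty, either Lemma gives a stationary deterministic Blackwell optimal policy, and the existence results below are immediate. In their proofs we assume $I\neq\emptyset$. The task is then to keep $D^I_\beta(x,u)$ just below $V_I$, for all large $\beta$ at once, by means of a $B$-policy.

3. POWER SERIES NEAR $\beta=1$

We first show that, up to an exponentially small error, the powers of $1-z$ can be replaced by series of small norm. The construction is the truncated Laplace transform used in the Borel–Ritt theorem (see [6]).

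**Lemma 3.1:** *There is an absolute constant $M_0$ with the following property. For $0<\kappa\le1$ there are real power series $Q_0=1,Q_1,Q_2,\ldots$ such that, for $0\le\beta<1$,*

$$\|Q_j\|_1\le\frac{(M_0\kappa)^j}{j!},\qquad 0\le\epsilon^j-Q_j(\beta)\le(2\epsilon)^je^{-\kappa/(2\epsilon)}.\tag{3.1}$$

*Moreover $\epsilon e^{-2\kappa/\epsilon}\le\epsilon-Q_1(\beta)\le\epsilon e^{-\kappa/\epsilon}$, and for $n\ge1$ the $n$th coefficient of $Q_1$ has modulus at most $M_0\sqrt\kappa/n$.*

**Proof:** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $j\ge1$ set

$$G_j(w)=\frac1{(j-1)!}\int_0^\infty\chi(s)s^{j-1}e^{-sw}\,ds,\qquad Q_j(z)=\kappa^jG_j\Big(\frac\kappa{1-z}\Big).$$

Then

$$\epsilon^j-Q_j(\beta)=\frac{\kappa^j}{(j-1)!}\int_1^\infty(1-\chi(s))s^{j-1}e^{-s\kappa/\epsilon}ds .$$

The two-sided bound for $j=1$ follows by direct integration. The second part of (3.1) follows from $e^{-s\kappa/\epsilon}\le e^{-\kappa/(2\epsilon)}e^{-s\kappa/(2\epsilon)}$ for $s\ge1$.

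Let $a_j=M^j/j!$ with a large absolute $M$. For $\operatorname{Re}w\ge0$ we have

$$|G_j(0)|\le a_j,\qquad|G_j(w)-G_j(0)|\le a_j\min(1,|w|),\qquad|G_j'(w)|\le a_j\min(1,|w|^{-2}).$$

The last bound is obtained by integrating by parts twice, using that $\chi(s)s^j$ vanishes at $0$.

Put $w=\kappa/(1-z)$ and $h(z)=G_j(w)-G_j(0)=\sum h_nz^n$. Since $\kappa h'(z)=w^2G_j'(w)$, both $|h|$ and $\kappa|h'|$ are at most $a_j\min(1,\kappa/|1-z|)$ in the unit disc. Parseval's identity gives

$$\sum_n(1+\kappa^2n^2)h_n^2\le M\kappa a_j^2 .$$

For $j=1$ this yields the bound on the $n$th coefficient. Since $\sum_n(1+\kappa^2n^2)^{-1}\le M/\kappa$, the Cauchy–Schwarz inequality gives $\|h\|_1\le Ma_j$. This proves the first part of (3.1). ∎

For small $\kappa$ we have $0\le Q_1(0)\le1/2$, and we define

$$F_\kappa(z):=\frac{1-z-Q_1(z)}{1-Q_1(0)}=1-z-\sum_{n\ge1}e^{(\kappa)}_nz^n .$$

By Lemma 3.1, with an absolute constant $M$,

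$$\sum_n|e^{(\kappa)}_n|\le M\kappa,\qquad|e_n^{(\kappa)}|\le M\sqrt\kappa/n,\tag{3.2}$$

$$\epsilon e^{-2\kappa/\epsilon}\le F_\kappa(\beta)\le2\epsilon e^{-\kappa/\epsilon}.\tag{3.3}$$

Thus $F_\kappa$ is a small perturbation of $1-z$ which is exponentially flat at $1$. Its positivity will give exact feasibility.

The next Lemma limits how flat a series with bounded coefficients can be (compare [10]). With $w=1/(1-z)$ we have $1-|z|^2=(2\operatorname{Re}w-1)/|w|^2$. Hence a series $f$ with coefficients in $[-1,1]$ satisfies

$$|f(1-1/w)|\le\frac{2|w|^2}{2\operatorname{Re}w-1},\qquad\operatorname{Re}w>\tfrac12.\tag{3.4}$$

**Lemma 3.2:** *Let $f$ have coefficients in $[-1,1]$, and suppose $f(\beta)=O(e^{-\kappa/\epsilon})$ as $\beta\uparrow1$. Then $|f(\beta)|\le4\epsilon^{-2}e^{-\kappa/4}$ for all $0\le\beta<1$.*

**Proof:** By (3.4), the function $w^{-2}e^{\kappa(w-3/4)}f(1-1/w)$ is of exponential type in $\operatorname{Re}w\ge3/4$ and is bounded by $4$ on the boundary line. By hypothesis it is bounded on the real axis. The Phragmén–Lindelöf theorem, applied in each of the two quadrants, shows that it is bounded in the half-plane. It is therefore bounded by $4$. Take $w=1/\epsilon\ge1$. ∎

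4. INSENSITIVITY TO THE DISCOUNT FACTOR

**Theorem 4.1:** *Under A1 and A2 there exists an exponentially optimal deterministic Markov policy.*

**Proof:** Take $I$, $B$ and $\mathcal G$ from Lemma 2.1, and put $\delta_g=D^I_1(g)-V_I$. The origin is interior to the convex hull of these vectors. Hence, for some $\gamma>0$,

$$\min_{g\in\mathcal G}\ v\cdot\delta_g\le-10\gamma|v|\qquad\text{for all }v\in\mathbb R^I.\tag{4.1}$$

Divide time into blocks of length $L$. The policy will use one $g\in\mathcal G$ throughout each block. By the Poisson equation, the expected sum of $d-D_1(g)$ over such a block is bounded, uniformly in $L$ and in the initial distribution. Define

$$\varphi_t:=E^u_xd^I(X_t,A_t)-V_I .$$

For $L$ large, the average of $\varphi_t$ over a block in which $g$ is used is within $\gamma$ of $\delta_g$.

Consider next $k\notin I$. By Lemma 2.1(i) there are $a_k<V_k$ and $b_k\in\mathbb R^I$ with $D^k_1(g)=a_k+b_k\cdot\delta_g$ for all $g\in\mathcal G$. The block averages of $E^u_xd^k(X_t,A_t)-a_k-b_k\cdot\varphi_t$ are therefore $O(1/L)$. We fix $L$ so large that, for any choice of the policies in the blocks,

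$$\overline{\lim_{\beta\uparrow1}}\ \big\{D^k_\beta(x,u)-b_k\cdot[D^I_\beta(x,u)-V_I]\big\}<V_k,\qquad k\notin I.\tag{4.2}$$

Set

$$b=\gamma+\max_{y,a}|d^I(y,a)-V_I|,\qquad R_0=b^2L/\gamma,\qquad R=R_0+2bL+1,\qquad v^*=-R\mathbf 1 .$$

By (3.2) we may choose $\kappa$ with $3R\sqrt K\sum_n|e^{(\kappa)}_n|\le\gamma$. We define the policy $u$ together with vectors $v_t\in\mathbb R^I$. Let $v_{-1}=0$ and

$$v_t=v_{t-1}+\varphi_t+\sum_{s=0}^{t-1}e^{(\kappa)}_{t-s}v_s .\tag{4.3}$$

In the block which starts at time $t$, use a policy $g\in\mathcal G$ minimizing $(v_{t-1}-v^*)\cdot\delta_g$. None of these quantities is random, so $u$ is a deterministic Markov $B$-policy.

We show by induction that $|v_t|\le3R\sqrt K$. If this holds before time $t$, then up to and including time $t$ the last term in (4.3) has norm at most $\gamma$, and the increments of $v$ have norm at most $b$. Consider a completed block. Let $\tilde v$ be the value of $v-v^*$ just before it, and let $\Delta$ be the increment of $v$ over it. Then $|\Delta|\le bL$, and $\tilde v\cdot\Delta\le-\gamma L|\tilde v|$ by (4.1). Consequently

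$$|\tilde v+\Delta|^2\le|\tilde v|^2-b^2L^2\ \text{ if }|\tilde v|\ge R_0,\qquad|\tilde v+\Delta|\le R_0+bL\ \text{ otherwise}.\tag{4.4}$$

Initially $|\tilde v|=|v^*|\ge R$, so $|v-v^*|\le|v^*|$ at the end of each completed block. Thus $|v_t|\le2|v^*|+bL\le3R\sqrt K$, which completes the induction.

It also follows from (4.4) that $|v_t-v^*|\le R_0+2bL$ for all large $t$. Each coordinate of $v_t$ is then at most $-1$. Taking generating functions in (4.3), we obtain

$$D^I_\beta(x,u)-V_I=\epsilon\sum_t\beta^t\varphi_t=F_\kappa(\beta)\cdot\epsilon\sum_t\beta^tv_t .$$

By (3.3) the right side is $O(e^{-\kappa/\epsilon})$, and all its coordinates are negative for $\beta$ near one. Together with (4.2) this gives feasibility. The multipliers in (2.2) are rational, so $\ell_\beta(u)=O(e^{-\kappa/(2\epsilon)})$. ∎

We now show that this rate cannot be improved.

**Theorem 4.2:** *(i) In any finite model, a policy which is exponentially optimal with every exponent is Blackwell optimal.*

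*(ii) Assume A3 with $\Theta=\{P\}$. A Blackwell optimal policy exists if and only if some $B$-policy satisfies*

$$E^u_xd^I(X_t,A_t)=V_I\qquad\text{for every }t\ge0.\tag{4.5}$$

*If there is no such policy, then there is $\kappa^*<\infty$ such that no policy is exponentially optimal with exponent $\kappa^*$.*

**Proof:** (i) On an interval $(\beta_0,1)$ the value $C_\beta(x)$ is a ratio $q_1(\beta)/q_2(\beta)$ of polynomials [3]. The function $q_2(\beta)C_\beta(x,u)-q_1(\beta)$ is a power series with bounded coefficients. By Lemma 3.2 it vanishes identically.

(ii) Let $u$ be exponentially optimal with exponent $\kappa$. For $\beta$ near one all terms in (2.3) are nonnegative. If a pair outside $B$ had positive probability at some time, the loss would be at least $\epsilon/M$. So $u$ almost surely uses only pairs in $B$. Moreover $\sum_t\beta^t\varphi_t=O(e^{-\kappa/(2\epsilon)})$, with $\varphi_t$ as above. If $u$ is Blackwell optimal, this series vanishes on an interval, and (4.5) follows. The converse is immediate from Lemma 2.2.

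Suppose that for each $n$ some policy $u_n$ has exponent $n$. Along a subsequence the distributions of $(X_t,A_t)$ converge for every $t$. The limits are supported in $B$ and satisfy the forward equations, so they are generated by a Markov $B$-policy $u$. By Lemma 3.2, the series $\sum_t\beta^t\varphi_t$ of $u_n$ tend to zero for each fixed $\beta$. Hence $u$ satisfies (4.5). ∎

**Remark:** Condition (4.5) fails already at $t=0$ unless $V_I$ is in the convex hull of the vectors $d^I(x,a)$. In particular it fails if some binding $d^k$ depends only on the state and $d^k(x)\ne V_k$. When it fails, the policy of Theorem 4.1 cannot be replaced by a stationary, periodic or finite-memory one. The loss of such a policy is rational in $\beta$ near one, so if the policy is feasible its loss is at least a power of $\epsilon$.

**Example 4.3:** Let $\mathbf X=\{0,1\}$, where $1$ indicates congestion, and let $d(y,a)=y$ and $V=2/3$. The next state is $1$ with probability $3/4$ under slow service and $1/4$ under fast service. Slow service is free, and fast service costs $1+y$. The unique solution of $LP(1)$ gives frequency $1/6$ to each action in state $0$, and $2/3$ to slow service in state $1$. Here A1 and A2 hold, and A3 holds for a neighbourhood of this law. Condition (4.5) fails, so the attainable exponents form a non-empty bounded interval.

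The next two examples show that neither assumption of Theorem 4.1 can be omitted.

**Example 4.4:** Let the state move around the cycle $1,2,3$, starting at $1$. Let $\mathbf A=\{0,1\}$, $c(y,a)=a$ and $d(y,a)=h_y-a$, where $h=(1,-2,1)$. Take the exceptional bound $V=0$. Then A1 holds, the constraint is strictly feasible, and $C_\beta(x)=\epsilon^2/(1+\beta+\beta^2)$. A feasible policy must use action $1$ with positive probability at some time. Its loss is therefore at least $\epsilon/M$ for $\beta$ near one.

**Example 4.5:** Let $\mathbf X=\{1,2\}$ and $x=1$, and let the controller choose the next state. The model is communicating, but A1 fails. Let $d$ be the indicator of state $1$. Let $c$ be the indicator of state $2$, plus a unit charge for moving from $2$ to $1$. For $0<V<1$ the value is $1-V$ when $\beta$ is near one.

A feasible policy which pays the charge with positive probability loses at least $\epsilon/M$. Under any other policy, $P^u_x(X_t=1)$ is non-increasing and starts at $1$. Feasibility forces its limit to be strictly below $V$, and then the loss does not tend to zero. Thus there is no exponentially optimal policy for any $0<V<1$.

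5. INSENSITIVITY AND THE ADAPTIVE PROBLEM

In this Section we assume A3. The controller knows $\Theta$, but neither $P$ nor $\beta$. The recursion (4.3) is not available, since it involves expectations under the true law. Our policy will follow $g_0$ and then, at a random time, may switch permanently to some $g\in\mathcal G$. The costs of such a policy are affine in the switching probabilities, and we shall solve for these probabilities.

Only the rows of $P$ indexed by $B$ matter here. Omitting one entry from each of them, we regard $P$ as a point of $\mathbb R^m$, where $m=|B|(N-1)$. A point of $\mathbb C^m$ is a complex array with row sums one. We write $E_y$ for expectation under $g_0$, the law $P$ and the initial state $y$.

A *weight* is a real function $\xi$ on finite histories. Let $|\xi|_t$ be its largest modulus on the histories $H_t$, and define

$$\|\xi\|=\sum_t|\xi|_t,\qquad\|\xi\|_*=\sum_te^{\sqrt t}|\xi|_t,\qquad\hat\xi(\beta,P,y)=E_y\sum_t\beta^t\xi(H_t).$$

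For vector-valued weights the modulus is the $\ell^1$ norm. For functions of $(\beta,P)$ we write $f\equiv f'$ if, for some $\kappa>0$, $f-f'=O(e^{-\kappa/\epsilon})$ as $\beta\uparrow1$, uniformly on $\Theta$.

Let $\mathcal O_\delta$ be the space of bounded holomorphic functions on the complex $\delta$-neighbourhood of $\Theta$ which are real at real points. Its supremum norm is $\|\cdot\|_\delta$. We begin with unbiased estimation in the absence of discounting.

**Lemma 5.1:** *Fix $y$, a sufficiently small $\delta>0$, a function $f\in\mathcal O_\delta$ and $\eta>0$. There is a linear map $S$ from $\mathcal O_\delta$ to weights such that $\|Sf\|\le\|f\|_\delta+\eta$ and, for all $h\in\mathcal O_\delta$,*

$$\|Sh\|_*\le M\|h\|_\delta,\qquad E_y\sum_t(Sh)(H_t)=h(P)\quad\text{for }P\in\Theta.$$

**Proof:** Generate the process from independent lists of successor states, one list for each pair in $B$. The $j$th use of a pair reads the $j$th entry of its list. Let $Y_j\in\{0,1\}^m$ encode the $j$th entries of all the lists. The $Y_j$ are i.i.d. with mean $P$.

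Choose $\chi:\mathbb R^m\to[0,1]$ in the Gevrey class of order $4/3$, equal to $1$ on $\Theta$ and supported within distance $\delta/2$ of $\Theta$ [14, Sections 1.3–1.4]. By Cauchy's estimates, the derivatives of order $j$ of $\chi h$ are bounded by $M^{j+1}(j!)^{4/3}\|h\|_\delta$. Integration by parts, with $j$ chosen optimally, then gives

$$(\chi h)(P)=\int_{\mathbb R^m}\tilde h(s)e^{is\cdot P}ds,\qquad|\tilde h(s)|\le M\|h\|_\delta\exp(-|s|^{3/4}/M).\tag{5.1}$$

We estimate each exponential by the Poisson estimator (see [7]). Let $\mu=\mu(s)=\max(\mu_0,|s|^{4/3})$, where $\mu_0\ge1$ will be large, and put

$$Z_n(h)=\int\tilde h(s)\,e^{-\mu}\frac{\mu^n}{n!}\prod_{j=1}^n\Big(1+\frac{is\cdot Y_j}\mu\Big)ds .$$

These variables are real. For $\rho>0$ we have

$$\sum_n\rho^ne^{-\mu}\frac{\mu^n}{n!}\max_Y\prod_{j=1}^n\Big|1+\frac{is\cdot Y_j}\mu\Big|\le\exp\Big\{\mu(\rho-1)+\frac{\rho m|s|^2}{2\mu}\Big\},\tag{5.2}$$

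and $|s|^2/\mu\le|s|^{2/3}$. Taking $\rho=1$ and $\rho=1/e$, and using (5.1), we obtain

$$\sum_n\max|Z_n(h)|\le M\|h\|_\delta,\qquad\sum_ne^{-n}\max|Z_n(h)|\le Me^{-\mu_0/2}\|h\|_\delta,\tag{5.3}$$

with $M$ independent of $\mu_0$. By Fubini's theorem and (5.1), $\sum_nEZ_n(h)=h(P)$ on $\Theta$.

For any fixed $b$ we have $\sqrt{bn}\le b\sqrt\mu+n/\sqrt\mu$. Apply (5.2) with $\rho=e^{1/\sqrt\mu}$, and note that $\sqrt\mu\le\sqrt{\mu_0}+|s|^{2/3}$. This gives

$$\sum_ne^{\sqrt{bn}}\max|Z_n(h)|\le M(b,\mu_0)\|h\|_\delta.\tag{5.4}$$

We claim also that

$$\overline{\lim_{\mu_0\to\infty}}\ \sum_n\max|Z_n(f)|\le\|f\|_\delta .\tag{5.5}$$

By (5.1) and (5.2), the contribution of $|s|>s_0$ is small when $s_0$ is large, uniformly in $\mu_0$. For $|s|\le s_0$ and large $\mu_0$ we have $\mu=\mu_0$, and the terms with $n>2\mu_0$ contribute $o(1)$. For $n\le2\mu_0$ the product equals $\exp(is\cdot\sum_{j\le n}Y_j/\mu_0)+o(1)$, uniformly. Its integral against $\tilde f$ over $|s|\le s_0$ is therefore close to a value of $\chi f$. Since the Poisson probabilities sum to one, (5.5) follows.

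The samples must now be collected by a fixed time. Let $\Gamma_n$ be the event that every pair in $B$ is used at least $n$ times before time $bn$. Under all laws near $\Theta$, each pair is used within any $N$ consecutive steps with conditional probability bounded away from zero. We can therefore fix an integer $b$ such that $\Gamma_n^c$ has probability at most $e^{-2n}$, for all $n$ and all these laws.

Let $S_0h$ be the weight equal to $Z_n(h)1[\Gamma_n]$ at time $bn$, for $n\ge0$, and to zero at other times. This is a function of the observed history. On $\Theta$,

$$E_y\sum_t(S_0h)(H_t)=h-Jh,\qquad\text{where }\ (Jh)(P):=\sum_nE_y\big(Z_n(h)1[\Gamma_n^c]\big).$$

The $n$th term of $Jh$ involves at most $bn$ entries of each list, and so is a polynomial in $P$. If a complex $P$ is within $\delta$ of $\Theta$, then $|P_{yay'}|\le(1+M\delta)P'_{yay'}$ for a transition law $P'$ within $M\delta$ of $\Theta$. For small $\delta$ the $n$th term is thus bounded by

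$$(1+M\delta)^{bn|B|}e^{-2n}\max|Z_n(h)|\le e^{-n}\max|Z_n(h)|.$$

By (5.3), $J$ maps $\mathcal O_\delta$ into itself, and its norm tends to zero as $\mu_0\to\infty$. For large $\mu_0$ put $S=S_0\sum_{j\ge0}J^j$. This map is unbiased on $\Theta$, and (5.3)–(5.5) give the two bounds. ∎

A weight placed at time $t$ is multiplied by the unknown factor $\beta^t$. Lemma 3.1 allows us to cancel this factor, at a cost which is covered by the norm $\|\cdot\|_*$. Call a function of $(\beta,P)$ *regular* if it is holomorphic near $\{1\}\times\Theta$ and real at real points.

**Lemma 5.2:** *For every regular $f$, state $y$ and $\eta>0$ there is a weight $\xi$ with*

$$\hat\xi(\cdot,\cdot,y)\equiv f,\qquad\|\xi\|\le\max_{P\in\Theta}|f(1,P)|+\eta .$$

**Proof:** For small $\delta$ and $r$ we can write $f=\sum_j\epsilon^jf_j(P)$, with $\|f_j\|_\delta\le Mr^{-j}$ and $\|f_0\|_\delta\le\max_\Theta|f_0|+\eta/3$. Lemma 5.1 gives weights $\xi_j=Sf_j$ such that $\|\xi_j\|_*\le Mr^{-j}$, $\|\xi_0\|\le\max_\Theta|f_0|+2\eta/3$, and

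$$f(\beta,P)=\sum_{t,j}\epsilon^jE_y\xi_j(H_t),\qquad P\in\Theta,\ \epsilon<r.\tag{5.6}$$

Write $z^{-t}=\sum_na_{tn}(1-z)^n$. Then $0\le a_{tn}\le(t+n)^n/n!\le(2t)^n/n!+(2e)^n$. As a substitute for $z^{-t}(1-z)^j$ we use the power series

$$Q_{tj}:=\sum_na_{tn}Q_{j+n}.$$

For small $\kappa$, (3.1) and the inequality $\sum_ns^n/(n!)^2\le e^{2\sqrt s}$ give

$$\|Q_{tj}\|_1\le(M_0\kappa)^j\sum_na_{tn}\frac{(M_0\kappa)^n}{n!}\le3(M_0\kappa)^je^{\sqrt t/2}.\tag{5.7}$$

Let $Q_{tj}[n]$ denote the $n$th coefficient of $Q_{tj}$, and define

$$\xi(H_T)=\sum_j\sum_{t\le T}Q_{tj}[T-t]\,\xi_j(H_t).$$

Then $\|\xi\|\le\sum_{t,j}|\xi_j|_t\|Q_{tj}\|_1$. By (5.7) and dominated convergence, the upper limit of this sum as $\kappa\to0$ is at most $\|\xi_0\|$. Fix $\kappa$ so small that the required bound on $\|\xi\|$ holds and $M_0\kappa\le r/2$.

The function $\hat\xi$ is the right side of (5.6) with $\epsilon^j$ replaced by $\beta^tQ_{tj}(\beta)$. Let $\epsilon\le\min(1,r)/4$. If $t\le1/(4\epsilon^2)$, then $[\beta/(1-2\epsilon)]^t\le e^{2\epsilon t}\le e^{\sqrt t}$, and (3.1) gives

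$$|\beta^tQ_{tj}(\beta)-\epsilon^j|\le(2\epsilon)^j\Big(\frac\beta{1-2\epsilon}\Big)^te^{-\kappa/(2\epsilon)}\le(r/2)^je^{\sqrt t}e^{-\kappa/(2\epsilon)}.$$

If $t>1/(4\epsilon^2)$, then by (5.7) the same difference is at most

$$4(r/2)^je^{\sqrt t/2}\le4(r/2)^je^{\sqrt t}e^{-1/(4\epsilon)}.$$

Multiply these bounds by $|\xi_j|_t$ and sum over $t$ and $j$. Since $\|\xi_j\|_*\le Mr^{-j}$, we obtain $\hat\xi\equiv f$. ∎

These weights take both signs, and it remains to convert them into probabilities. A *switching rule* is a vector weight $\sigma=\{\sigma_g\}_{g\in\mathcal G}$ with nonnegative components. Define

$$\Delta_g(\beta,P,y)=D^I_\beta(y,g)-D^I_\beta(y,g_0),\qquad(\mathcal D\sigma)(\beta,P,y)=E_y\sum_{t,g}\beta^t\sigma_g(H_t)\Delta_g(\beta,P,X_t).$$

The costs of a stationary policy are regular, because under A1 the eigenvalue $1$ of its transition matrix is simple. Hence $\Delta_g$ is regular. Its value at $\beta=1$ does not depend on $y$, and we denote it by $\Delta_g(P)$.

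A switching rule with $\|\sigma\|\le1$ defines a policy $u$ as follows. Draw a uniform variable on $[0,1]$. Follow $g_0$ until the first time $t$, if any, at which $\sum_{s\le t}\sum_g\sigma_g(H_s)$ exceeds this variable. At that time choose $g$ with probability proportional to $\sigma_g(H_t)$, and follow $g$ thereafter. By the Markov property,

$$D^I_\beta(x,u)=D^I_\beta(x,g_0)+(\mathcal D\sigma)(\beta,P,x).\tag{5.8}$$

**Lemma 5.3:** *Let $f(\beta,P,y)\in\mathbb R^I$ be regular for each $y$. Suppose that $f(1,P,y)=\sum_gp_g(P)\Delta_g(P)$ on $\Theta$, where the $p_g$ are continuous, nonnegative, and have sum at most $a$. Then for each $\eta>0$ there are a switching rule $\sigma$ and a vector weight $\xi$ with*

$$\|\sigma\|\le a,\qquad\|\xi\|\le\eta,\qquad f\equiv\mathcal D\sigma+\hat\xi\quad\text{for every }y.$$

**Proof:** Extend $p$ continuously to all laws, keeping the same bounds. Let $\hat P_T$ be the empirical transition law at time $T$. Put $\sigma(H_T)=p(\hat P_T)$, and let $\sigma$ vanish at other times. Then $\mathcal D\sigma$ is regular. As $T\to\infty$, $\hat P_T\to P$ in probability, uniformly on $\Theta$. Hence $f-\mathcal D\sigma\to0$ uniformly on $\{1\}\times\Theta$. Fix a large $T$ and apply Lemma 5.2 to each coordinate of $f-\mathcal D\sigma$, separately on the histories starting from each state. ∎

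**Theorem 5.4:** *Assume A3. There are a policy $u$ and constants $\kappa>0$ and $\beta_0<1$ such that, for every $P\in\Theta$ and every $\beta_0<\beta<1$, the policy $u$ is feasible and*

$$\ell_\beta(u)\le e^{-\kappa/(1-\beta)} .$$

**Proof:** By Lemma 2.2, both $0$ and $V_I-D^I_1(g_0)$ are interior to the convex hull of the $\Delta_g(P)$. By compactness this holds uniformly on $\Theta$. An interior point which depends continuously on $P$ has convex coefficients which depend continuously on $P$. Indeed, strictly positive coefficients at one law can be continued to nearby laws, and the local choices can be joined by a partition of unity.

It follows that Lemma 5.3 applies to every constant function. It also applies to

$$f^0(\beta,P,y):=V_I-D^I_\beta(y,g_0)$$

with $a=1-\theta$, for some $\theta>0$.

Apply it first to the signed unit vectors $\pm\mathbf e_k$, $k\in I$. We obtain

$$\pm\mathbf e_k\equiv\mathcal D\sigma^{k\pm}+\hat\xi^{k\pm},\qquad\|\xi^{k\pm}\|\le\frac1{4|I|}.\tag{5.9}$$

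For a scalar weight $\psi$ and any weight $\psi'$ define

$$(\psi*\psi')(H_T)=\sum_{t\le T}\psi(H_t)\,\psi'(X_t,A_t,\ldots,X_T).$$

Clearly $\|\psi*\psi'\|\le\|\psi\|\,\|\psi'\|$. For an $\mathbb R^I$-valued weight $\psi$, let $\psi_k^\pm$ be the positive and negative parts of its coordinates, and set

$$W\psi=\sum_{k,\pm}\psi^\pm_k*\sigma^{k\pm},\qquad U\psi=\sum_{k,\pm}\psi^\pm_k*\xi^{k\pm}.$$

Then $W\psi$ is a switching rule with $\|W\psi\|\le M_1\|\psi\|$ for a constant $M_1$, and $\|U\psi\|\le\|\psi\|/2$. Evaluate (5.9) at the state $X_t$, multiply by $\beta^t\psi_k^\pm(H_t)$, sum, and take expectations. By the Markov property, for some $\kappa_1>0$ and all $\beta$ near one,

$$|\hat\psi-\mathcal DW\psi-\widehat{U\psi}|\le M\|\psi\|e^{-\kappa_1/\epsilon},$$

uniformly in $\psi$ and $P\in\Theta$. Apply this to the iterates $U^n\psi$ and add. The switching rule $\sigma[\psi]:=\sum_{n\ge0}WU^n\psi$ then satisfies

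$$\|\sigma[\psi]\|\le2M_1\|\psi\|,\qquad\mathcal D\sigma[\psi]=\hat\psi+O(e^{-\kappa_1/\epsilon}).\tag{5.10}$$

Next apply Lemma 5.3 to $f^0$. After decreasing $\kappa_1$, we have

$$f^0=\mathcal D\sigma^0+\hat\xi^0+O(e^{-\kappa_1/\epsilon}),\qquad\|\sigma^0\|\le1-\theta,\qquad\|\xi^0\|\le\frac{\theta}{4M_1}.$$

Let $\phi$ be the weight whose value at time $t$ is the $t$th coefficient of $F_{\kappa_1/3}$, multiplied by $\mathbf 1$. Choose $\alpha>0$ with $\alpha\|\phi\|\le\theta/(4M_1)$, and put

$$\sigma=\sigma^0+\sigma[\xi^0-\alpha\phi].$$

Then $\|\sigma\|\le1$, so $\sigma$ defines a policy $u$. This policy depends on neither $\beta$ nor $P$. By (5.8) and (5.10), uniformly on $\Theta$,

$$D^I_\beta(x,u)-V_I=-\alpha F_{\kappa_1/3}(\beta)\mathbf 1+O(e^{-\kappa_1/\epsilon}).$$

By (3.3) the first term dominates. Thus every coordinate is negative for $\beta$ near one, and is $O(\epsilon e^{-\kappa_1/(3\epsilon)})$. Lemma 2.2 now gives the Theorem with $\kappa=\kappa_1/3$. ∎

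**Remark:** By Theorem 4.2 this rate is optimal as soon as (4.5) fails for one law in $\Theta$. Uncertainty about the transition probabilities can then affect the constant $\kappa$, but not the form of the rate.

6. SAMPLE PATH CONSTRAINTS

So far the constraints have been imposed in expectation. We now consider the realized costs

$$\mathbf D^k_\beta:=\epsilon\sum_t\beta^td^k(X_t,A_t).$$

By (2.3), the loss of a $B$-policy is the expectation of a weighted sum of the unused budgets $V_k-\mathbf D^k_\beta$, $k\in I$. We ask how small these can be on each path while remaining nonnegative.

The idea is to drive (4.3) by the observed costs. By time $t$, chance will have produced unfavourable runs whose length is of order $\log t$. The parameter of the filter must therefore decrease like $1/\log t$.

**Theorem 6.1:** *Assume A3. There are a deterministic $B$-policy and $\kappa'>0$ with the following property. For every $P\in\Theta$, almost surely, all $\beta<1$ sufficiently close to one satisfy*

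$$\mathbf D^k_\beta\le V_k\quad(1\le k\le K),\qquad V_k-\mathbf D^k_\beta\le\exp\Big\{-\frac{\kappa'}{\epsilon\log(1/\epsilon)}\Big\}\quad(k\in I).$$

**Proof:** Now let $\varphi_t=d^I(X_t,A_t)-V_I$, and let $\delta_g=D_1^I(g)-V_I$ as before. By Lemma 2.2 and compactness we can choose $\gamma$ so that (4.1) holds throughout $\Theta$. Choose $L$ so that, for every law in $\Theta$ and every starting state, the expected average of $\varphi_t$ over a block in which $g$ is used is within $\gamma$ of $\delta_g$.

The policy has two parameters, $R\ge1$ and $\kappa>0$. Put $v_t^*=-R\log(t+3)\mathbf 1$, $v_{-1}=0$, and

$$v_t=v_{t-1}+\varphi_t+\sum_{s=0}^{t-1}e^{(\kappa_s)}_{t-s}v_s .\tag{6.1}$$

Call the time $s$ *ordinary* if $|v_s|\le2R\sqrt K\log(s+3)$. For ordinary $s$ let $\kappa_s=\kappa2^{-j}$, where $2^j\le\log(s+3)<2^{j+1}$. For other $s$ let $\kappa_s=\kappa(s+1)^{-2}(1+|v_s|)^{-1}$.

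Blocks whose index is a perfect square are used for probing: in them the policies of $\mathcal G$ are applied in rotation. In any other block, starting at time $t$, use a policy $g$ minimizing $(v_{t-1}-v^*_{t-1})\cdot\hat\delta_g$. Here $\hat\delta_g$ is the average of $\varphi$ over the earlier blocks in which $g$ was used, or zero if there were none.

We first bound the last term of (6.1), using (3.2). The times which are not ordinary contribute at most $M\kappa$. The ordinary times with $s+3\ge\sqrt{t+3}$ involve at most two values of $j$, and each value contributes at most $MR\kappa$. The remaining times number at most $\sqrt{t+3}$ and satisfy $t-s\ge t/2$. Each of them contributes at most $MR\sqrt\kappa\log(t+3)/t$. The total is at most $MR\sqrt\kappa$ on every path. Given $R$, we choose $\kappa$ so that this is at most $\gamma$.

Let $\tilde v_n$ be the value of $v-v^*$ just before block $n$. Subtract from the sum of $\varphi$ over this block its conditional mean, and let $\eta_n$ be the component of the difference in the direction of $\tilde v_n$ (zero if $\tilde v_n=0$). The $\eta_n$ are bounded martingale differences.

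By the strong law for martingales there is almost surely an index $n_0$ beyond which $|\hat\delta_g-\delta_g|\le2\gamma$ for all $g$. We may also assume that beyond $n_0$ the increments of $v^*_t$ have norm at most $\gamma$. The increments of $\tilde v_n$ are then bounded independently of $R$. In a non-probing block, the chosen $g$ satisfies $\tilde v_n\cdot\delta_g\le-6\gamma|\tilde v_n|$. We use the inequality

$$|v+\Delta|\le|v|+\frac{v\cdot\Delta}{|v|}+\frac{|\Delta|^2}{2|v|}.$$

Its last term is at most $\gamma L$ when $|\tilde v_n|\ge R_0$, for a suitable constant $R_0$. The bias of the block, the last term of (6.1) and the motion of $v^*$ each contribute at most $\gamma L$. So, for non-probing blocks $n\ge n_0$,

$$|\tilde v_{n+1}|\le|\tilde v_n|-2\gamma L+\eta_n\qquad\text{if }|\tilde v_n|\ge R_0.\tag{6.2}$$

By Azuma's inequality and the Borel–Cantelli Lemma, almost surely

$$\sum_{i=l}^{n-1}\eta_i\le\gamma L(n-l)+M\log n\qquad\text{for all large }n\text{ and all }l<n .$$

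Let $l$ be the last index in $[n_0,n]$ with $|\tilde v_l|<R_0$, or $l=n_0$ if there is none. At most $\sqrt{n-l}+1$ probing blocks lie between $l$ and $n$. Summing (6.2) gives

$$|\tilde v_n|\le|\tilde v_l|-\gamma L(n-l)+M\sqrt{n-l}+M\log n\le R_1\log n$$

for all large $n$. The constant $R_1$ does not depend on $R$, on $P$ or on the path. Choose $R=2R_1+2$. Then almost surely all but finitely many times $s$ are ordinary and satisfy $v_s\le-\mathbf 1$.

Taking generating functions in (6.1), we have on every path

$$\mathbf D^I_\beta-V_I=\epsilon\sum_s\beta^sF_{\kappa_s}(\beta)\,v_s .\tag{6.3}$$

The finitely many excluded terms add up to $O(e^{-\tau/\epsilon})$, for some random $\tau>0$. All other terms are negative, and one of them has $2\kappa_s<\tau$. By (3.3), the sum is negative for $\beta$ near one.

For ordinary $s$ we have $\kappa_s\ge\kappa/\log(s+3)$. Use (3.3) for $s\le\epsilon^{-2}$, and the factor $\beta^s$ for larger $s$. This bounds the modulus of (6.3) as required, with $\kappa'=\kappa/3$.

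Finally consider the realized discounted frequencies. They are supported in $B$. By the strong law for martingales, their limit points as $\beta\uparrow1$ almost surely satisfy (2.1) with $\beta=1$. These limit points meet the constraints in $I$ with equality, so they coincide with the solution of $LP(1)$. Hence the constraints outside $I$ hold for $\beta$ near one. ∎

The logarithm is necessary whenever chance can hold the process in states of different costs. This is the case in Example 4.3.

**Theorem 6.2:** *Suppose that all transition probabilities are positive. Suppose also that there are states $y^+$ and $y^-$ with $d^k(y^+,a)>d^k(y^-,a')$ for all $a,a'$. Then there is $\Lambda<\infty$ such that under every policy, almost surely,*

$$|\mathbf D^k_\beta-V_k|>\exp\Big\{-\frac\Lambda{\epsilon\log(1/\epsilon)}\Big\}\tag{6.4}$$

*along a sequence $\beta\uparrow1$.*

**Proof:** Scale $d^k$ so that its oscillation is at most one. This changes (6.4) by a constant factor, which can be absorbed in $\Lambda$. Let $\alpha\in(0,1]$ be the least of the differences $d^k(y^+,a)-d^k(y^-,a')$, and let $p$ be the least transition probability. Put

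$$A=\log(4/\alpha),\qquad\theta=\frac1{2\log(1/p)},\qquad L=L(t)=\lceil\theta\log t\rceil,$$

and take $\Lambda>\pi A\log(8/\alpha)/\theta$. Let $\Omega_n$ be the set of paths on which (6.4) fails for all $\epsilon\le1/n$. It suffices to show that each $\Omega_n$ is a null set.

We claim that the following cannot occur when $t$ is large: two paths in $\Omega_n$ have the same states and actions before time $t$, and during the next $L$ steps one stays in $y^+$ while the other stays in $y^-$.

Suppose there are two such paths. The difference of their cost sequences has generating function $z^tf(z)$. The coefficients of $f$ lie in $[-1,1]$, and the first $L$ of them are at least $\alpha$. Put

$$w_1=L/A,\qquad h(w)=\frac{w_1}{4w^2}f(1-1/w).$$

For large $t$, (3.4) gives $|h|\le1$ on $\operatorname{Re}w\ge w_1/2$. At $\beta=1-1/w_1$ we have $\beta^L\le\alpha/4$. Hence $f(\beta)\ge w_1[\alpha(1-\beta^L)-\beta^L]\ge\alpha w_1/2$, and so $h(w_1)\ge\alpha/8$.

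For real $w\ge t$ we have $(1-1/w)^{-t}\le4$. The definition of $\Omega_n$ therefore gives

$$|h(w)|\le\frac{2w_1}w\,e^{-\Lambda w/\log w}\le e^{-\Lambda t/\log t}.$$

In the half-plane $\operatorname{Re}w>w_1/2$ slit along $[t,\infty)$, the harmonic measure of the slit at the point $w_1$ is

$$\frac2\pi\arcsin\frac{w_1/2}{t-w_1/2}\ \ge\ \frac{w_1}{\pi t}.$$

The two-constants theorem yields $\alpha/8\le\exp\{-\Lambda w_1/(\pi\log t)\}\le\exp\{-\Lambda\theta/(\pi A)\}$. This contradicts the choice of $\Lambda$ and proves the claim.

Thus, given the states and actions before a large time $t$, at least one of the two runs excludes $\Omega_n$. Each run has conditional probability at least $p^L\ge p/\sqrt t$. For large $i$, the time intervals corresponding to $t=i^2$ are disjoint. Therefore $P^u_x(\Omega_n)\le\prod_{i\ge i_0}(1-p/i)=0$. ∎
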